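# Exact Accuracy for Sale: Beating a Factor of Two with a Deterministic Truthful Mechanism Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data analyst buys one unbiased estimate from each of several strategic providers, picking its variance from a public menu. She needs the combined estimate to reach a target variance at the least total cost. The truthful mechanism of Cummings, Ligett, Roth, Wu and Ziani makes two concessions: it runs a lottery, and it may overshoot the target. We ask whether an efficient mechanism can do without both.

Unless P = NP, no deterministic truthful polynomial-time mechanism that always meets the target approximates the minimum cost within any constant factor below 2. This holds whatever the form of the mechanism, although the problem has an FPTAS when incentives are ignored. If the variance may overshoot by a factor $1+\varepsilon$, a standard rounding gives a deterministic truthful mechanism with at most the optimal cost, in time linear in $1/\varepsilon$. Under the Strong Exponential Time Hypothesis, no deterministic truthful mechanism with a constant ratio below 2 has a smaller exponent in $1/\varepsilon$.

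## 1 Introduction

We study the market for accuracy introduced by Cummings, Ligett, Roth, Wu and Ziani [6]. Each data provider can produce an unbiased estimate of a common statistic at any variance on a finite menu, and has a private cost for each choice. An analyst wants the cheapest purchase whose combined estimate has variance at most $\alpha$. The mechanism of [6] solves a linear program and samples a purchase from its solution. It is truthful in expectation and costs no more than the optimum in expectation, but the realized variance can exceed $\alpha$.

The lottery and the overshoot can each be unwelcome:

- A provider may be a person whose variance level is the amount of noise protecting a private record. Truthfulness in expectation assumes that this person is neutral to a gamble over privacy levels.
- The target may be fixed by a contract or a regulator, so that a purchase which misses it slightly is unusable.

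The VCG mechanism avoids both, but it must solve a knapsack problem exactly. Since knapsack problems are easy to approximate, one might expect to remove both concessions for an extra one percent in cost. We show that this is impossible in polynomial time, unless P = NP.

### 1.1 Our Results and Techniques

A lower bound for all truthful mechanisms has to deal with *overbuying*. A mechanism that is unsure which purchase is optimal can buy extra accuracy from a few providers. This keeps the purchase feasible, and it need not be a VCG rule. The knapsack problem is hard only when there are many providers, and then overbuying from a few of them may barely change the total cost.

We add one provider, the *probe*, and study the prices that the mechanism offers it. We also add two expensive levels to the menu, at a different cost scale for each original provider. By varying only its own report, the probe can then compete with each provider in turn, in a market where the two of them account for almost all of the cost. Buying from both would double the cost. A ratio below 2 therefore forces their decisions to switch at exactly the same point.

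The probe's prices do not depend on its own report, so all of these competitions constrain one price list. Together they force one of the probe's price differences to equal that of a weighted VCG mechanism, whenever the original costs are small. This quantity can be found by bisection, and it reveals the exact optimum.

In summary, we prove the following.

**Theorem 1** (Informal). *Fix $\rho<2$, and consider deterministic truthful mechanisms whose cost is at most $\rho$ times the optimum. If such a mechanism always meets the variance target, it does not run in polynomial time unless P = NP. If it may overshoot by a factor $1+\varepsilon$, its running time is not $\varepsilon^{-(1-\gamma)}$ times a polynomial, for any $\gamma>0$, unless the Strong Exponential Time Hypothesis (SETH) fails.*

Appendix A shows that linear dependence on $1/\varepsilon$ is attainable, and that the statement about prices fails at every ratio above 2. We do not determine the best polynomial-time ratio without overshoot. For $n$ providers, our bounds place it between 2 and $n+o(1)$.

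### 1.2 Related Work

Most work on buying data for unbiased estimation gives each provider a single cost parameter [16, 4]. Hu, Wainwright and Bates [11] study per-sample costs together with unknown quality. The model of [6] allows a separate cost for every variance level, which makes it a multi-parameter *covering* problem.

With one private parameter per player, covering knapsack has a deterministic truthful FPTAS [2]. For multi-parameter covering, Dughmi and Roughgarden [10] give additive guarantees. They also observe that a maximal-in-distributional-range mechanism with a finite ratio must keep every minimal solution in its range. Our Lemma 6 adapts that observation. Minooei and Swamy [14] show that mechanisms outside this class can achieve bounded ratios for vertex cover, so the observation does not apply to all truthful mechanisms. We know of no earlier result that excludes even a deterministic truthful FPTAS for the problem of [6].

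The packing counterpart is the multi-unit auction. With explicitly listed bids it has a deterministic truthful PTAS, due to Dobzinski and Nisan [8]. Our result shows that the covering version has none unless P = NP. Roberts-type theorems [15] give hardness for multi-unit auctions when every item must be allocated [13, 7], a requirement that removes the analogue of overbuying.

The closest work is a second paper of Dobzinski and Nisan [9]. They characterize *scalable* two-bidder multi-unit auctions with ratio below 2, and deduce hardness when there are exponentially many units and valuations are given by oracles or circuits. We take from them the idea of analyzing prices, and of using a ratio below 2 to tie two players together. We do not assume scalability. Moreover, any two-provider instance of our problem is easy, so we need a statement about all providers at once. Combining two-player restrictions whose parameters depend on the other players is also central to the proof of the Nisan–Ronen conjecture [5].

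## 2 Preliminaries and Model

The providers' estimates are uncorrelated. By [6, Lemma 1], the best unbiased linear combination of estimates with variances $\widehat v_i$ has variance $1/\sum_i 1/\widehat v_i$. We therefore describe each level by its *precision*, the reciprocal of its variance. An assignment of one level to each provider is *feasible* if the precisions sum to at least the target $1/\alpha$.

An *instance* specifies the number of providers, the menu and the target. These are public and rational, and some assignment is feasible. Each provider reports a nonnegative rational cost for each level, and OPT is the least total cost of a feasible assignment. Our lower bounds use only costs that are nondecreasing in precision.

Feasibility is unchanged if we multiply the levels and the target by a positive number. It is also unchanged if we add $H$ to every level, and add $H$ times the number of providers to the target. We use this freedom to work with negative levels, and shift back in Section 4.4.

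### 2.1 Mechanism Design Basics

**Definition 1** (Truthful). *A deterministic mechanism maps reported costs to an assignment and a payment to each provider. It is* truthful *if, whatever the others report, each provider maximizes payment minus true cost by reporting its true costs.*

**Definition 2** (Approximation and Overshoot). *A mechanism is $\rho$-approximate with overshoot $\varepsilon$ if, on every input, its assignment costs at most $\rho\cdot\mathrm{OPT}$ and has variance at most $(1+\varepsilon)\alpha$. It is* exact *if $\varepsilon=0$.*

We do not require individual rationality. We use two standard consequences of truthfulness, with the reports of all providers but one fixed. First, each level that the remaining provider can obtain has a single price, and the provider receives an obtainable level that maximizes price minus reported cost. Second, if report $c$ obtains level $\ell$ and report $c'$ obtains level $a$, then

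$$c(\ell)-c(a)\le c'(\ell)-c'(a). \tag{1}$$

## 3 Padding the Instance

Fix $\rho\in[1,2)$ and put $\delta=2-\rho$. We embed an arbitrary *base instance* in a larger one in three steps:

1. We add the probe and enlarge the menu.
2. We give each original provider its own scale of costs for the two new top levels.
3. We define reports for the probe that measure its prices.

**The menu.** Let the base instance have providers $1,\dots,n$, levels $q_1<\dots<q_m$ and target $T$. By scaling and shifting, assume that $q_m=0$ and that the levels and $T$ are integer multiples of $2n+1$. Assume also that $T<0$, since otherwise only one assignment is feasible.

Let $L$ be the least multiple of $2n+1$ exceeding both $|q_1|$ and $|T|$, and put $q_0=-L$. Call $x\in\{0,\dots,m\}^n$ feasible if $\sum_k q_{x_k}\ge T$. A feasible $x$ has no zero entry.

The *padded instance* adds the probe as provider 0 and has target $Q=-(n+1)L$. Define the set of *demands*

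$$\mathcal D=\{D_*,\,T,\,0,\,1,\dots,2n\},\qquad D_*=-nL.$$

The padded menu consists of $q_1,\dots,q_m$, the levels $1$ and $2$, and the levels $Q-D$ for $D\in\mathcal D$. The largest of the levels $Q-D$ is $q_0$. If the probe's level is at most $Q-D$, then the other providers must supply at least $D$.

**The costs.** Put $K=\lceil 10^7n/\delta\rceil$, $\bar s_k=K^{3k-1}$ and $\bar t_k=K^{3k}$. A *type* $(y,s,t)$ for provider $k\ge1$ charges

- $y(0)$ at every level up to $q_0$,
- $y(j)$ at level $q_j$, for $j=1,\dots,m$,
- $s$ at level 1 and $t$ at level 2.

The vector $y$ is nonnegative and nondecreasing. The type is *admissible* if

$$y(m)\le K^{3k-2},\qquad \bar s_k/100<s<100\,\bar s_k,\qquad \bar t_k/100<t<100\,\bar t_k.$$

It is *standard* if $s=\bar s_k$, $t=\bar t_k$ and $y(m)\le1$. We identify a standard type with its vector $y$.

For an admissible profile, let $G(D)$ be the least cost at which providers $1,\dots,n$ supply at least $D$. The levels 1 and 2 contribute at most $2n$ in total. Thus supplying $D\ge0$ requires every provider to be at level 0 or higher, and these two levels never help in supplying $T$. For a standard profile $y=(y_1,\dots,y_n)$ this gives

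$$G(D_*)=\sum_k y_k(0),\qquad G(0)=\sum_k y_k(m),\qquad G(T)=\min_{x\text{ feasible}}\sum_k y_k(x_k). \tag{2}$$

**The tests.** From now on, fix a deterministic, truthful, exact, $\rho$-approximate mechanism for the padded instance. Let $M=K^{3n+1}$, so that $2G(D)<M$ for every demand and every admissible profile.

Take demands $D<D'$ and a rational $z\in[0,M]$. In the *test* $(D,D',z)$, the probe reports cost 0 at levels up to $Q-D'$, cost $z$ at levels in $(Q-D',Q-D]$, and cost $M$ at higher levels. Then

$$\mathrm{OPT}\le\min\{G(D'),\,z+G(D)\},$$

so the probe is never assigned a level of cost $M$. We say that the probe is *down* if its level is at most $Q-D'$, and *up* otherwise.

Taking $D'=2n$ and $z=M$ shows that the probe can obtain the lowest level on the menu. We may therefore define $P(D)$ as the highest price of an obtainable level that is at most $Q-D$. For $D<D'$, put

$$\Delta(D,D')=P(D)-P(D')\ge0.$$

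This quantity depends only on the reports of providers $1,\dots,n$.

**Lemma 1.** *In the test $(D,D',z)$, the probe is up if $z<\Delta(D,D')$ and down if $z>\Delta(D,D')$. Moreover,*

$$\tfrac12G(D')-G(D)\le\Delta(D,D')\le2G(D'). \tag{3}$$

*Proof.* The first claim holds because the probe receives a level that maximizes its utility.

If $\Delta(D,D')>2G(D')$, choose $z<M$ strictly between these two values. The probe is then up, at a cost $z>\rho\cdot\mathrm{OPT}$, a contradiction.

If $\Delta(D,D')<z\le M$, the probe is down, so $G(D')\le\rho\cdot\mathrm{OPT}\le2(z+G(D))$. Let $z$ decrease to $\Delta(D,D')$. □

## 4 A Lower Bound via Rigid Prices

Lemma 1 locates the probe's prices only roughly. Our main structural result determines one price difference exactly.

**Theorem 2.** *Let $\rho<2$. For every deterministic, truthful, exact, $\rho$-approximate mechanism for the padded instance, there are weights $\lambda_1,\dots,\lambda_n\in[1/2,2]$ such that every standard profile $y$ with entries at most $1/(80n^2)$ satisfies*

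$$\Delta(T,0)=\sum_k\lambda_ky_k(m)-\min_{x\text{ feasible}}\sum_k\lambda_ky_k(x_k). \tag{4}$$

*The weight $\lambda_k$ equals $\Delta(D_*,0)$ at the standard profile in which $y_k(m)=1$ and all other entries are zero.*

By Lemma 1, any $\Delta(D,D')$ can be approximated by bisection on $z$, using only the allocation rule. Algorithm 1 uses this to solve the base instance.

> **Algorithm 1** Recovering the Exact Optimum
>
> **Input:** A base instance with nondecreasing integer costs $C_k(j)\in[0,C]$, where $C\ge1$, and the allocation rule of the mechanism on the padded instance.
>
> 1. For each $k$, use bisection to find a rational $\tilde\lambda_k\in[1/2,2]$ with $|\lambda_k/\tilde\lambda_k-1|\le1/(10nC)$.
> 2. Let $\xi=1/(160n^2C)$. Set $y_k(0)=0$, and set $y_k(j)=\xi C_k(j)/\tilde\lambda_k$ for $j\ge1$.
> 3. At this standard profile, use bisection to find $\tilde\Delta$ within $\xi/5$ of $\Delta(T,0)$.
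>
> **Output:** The integer nearest to $\sum_kC_k(m)-\tilde\Delta/\xi$.

**Theorem 3.** *Fix $\rho<2$.*

1. *Unless P = NP, no deterministic, truthful, exact, $\rho$-approximate mechanism has a polynomial-time allocation rule.*
2. *Unless SETH fails, there is no $\gamma>0$ and no algorithm that, given $\varepsilon\in(0,1]$, computes the allocation of a deterministic, truthful, $\rho$-approximate mechanism with overshoot $\varepsilon$ in time $\varepsilon^{-(1-\gamma)}$ times a polynomial in the input length.*

*Both statements hold even if costs are nondecreasing in precision and the largest variance on the menu is at most twice the smallest.*

The next three subsections prove Theorem 2, and the last proves Theorem 3.

### 4.1 One Provider at a Time

Fix $k\in\{1,\dots,n\}$, and fix standard types for the other original providers. Let provider $k$ have an admissible type $c=(y,s,t)$, and write $\bar s,\bar t$ for $\bar s_k,\bar t_k$. For $\ell\in\{1,2\}$, let $D_\ell=2k-2+\ell$, and let $\tau=c(\ell)$ be the cost of level $\ell$.

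The providers before $k$ supply at most $2k-2$. A provider after $k$ pays at least $K^{3k+2}>3\tau$ for a positive level. Hence:

(∗) *If the original providers supply at least $D$ at a cost of at most $3\tau$, then provider $k$ has level at least $D-2k+2$.*

In the other direction, put the providers before $k$ at level 2 and those after $k$ at level 0. This costs at most $nK^{3k-3}$, and the choice of $K$ gives $nK^{3k-3}+c(\ell-1)\le\delta\tau/100$. Placing provider $k$ at level $\ell$ or $\ell-1$, we get for every demand $D<D_\ell$

$$\tau\le G(D_\ell)\le\tau+\delta\tau/100,\qquad G(D)\le\delta\tau/100. \tag{5}$$

By (3), it follows that

$$\tau/3\le\Delta(D,D_\ell)\le3\tau. \tag{6}$$

The next lemma is where we need $\rho<2$. We write $\Delta_c$ to show the dependence on the type of provider $k$.

**Lemma 2.** *Let $D<D_\ell$ be a demand and let $c'$ be admissible. There is a level $a$ with $D-2k+2\le a<\ell$, called a* witness *for $c'$, such that every admissible $c$ satisfies*

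$$c(\ell)-c(a)>c'(\ell)-c'(a)\quad\Longrightarrow\quad\Delta_c(D,D_\ell)\ge\Delta_{c'}(D,D_\ell).$$

*Proof.* Let $\tau'=c'(\ell)$. Take a rational $z$ with $\tau'/4\le z<\Delta_{c'}(D,D_\ell)$, which is possible by (6). Run the test $(D,D_\ell,z)$ with type $c'$. The probe is up. Let $a$ be the level of provider $k$.

Put $\mu=\min\{z,\tau'\}\ge\tau'/4$. By (5), the total cost is at most

$$(2-\delta)(\mu+\delta\tau'/100)<2\mu\le z+\tau'.$$

The probe pays $z$, so provider $k$ pays less than $\tau'$, and $a<\ell$. Also $a\ge D-2k+2$ by (∗).

Now run the same test with any admissible $c$ for which $\Delta_c(D,D_\ell)<z$. The probe is down, and the total cost is at most $2G(D_\ell)\le3c(\ell)$. By (∗), provider $k$ has level at least $\ell$. Its level is exactly $\ell$, because level 2 is the top level and costs more than $3c(1)$. Then (1) gives $c(\ell)-c(a)\le c'(\ell)-c'(a)$.

Thus the strict reverse inequality implies $\Delta_c(D,D_\ell)\ge z$. Let $z$ increase to $\Delta_{c'}(D,D_\ell)$ along a sequence on which $a$ is constant. □

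We apply this lemma to three price differences, one of which is the sum of the other two. Their consistency forces linearity.

**Lemma 3.** *There is a number $\lambda\ge0$ with the following property. For every demand $D\le2k-2$ there are reals $\eta_D(0),\dots,\eta_D(m)$ such that every admissible type $(y,\bar s,\bar t)$ satisfies*

$$\Delta(D,2k-1)=\lambda\bar s-f_D(y),\qquad\text{where } f_D(y)=\min_{0\le j\le m}\big(\lambda y(j)+\eta_D(j)\big).$$

*Proof.* Write $X(c)=\Delta_c(2k-1,2k)$ and $Y(c)=\Delta_c(D,2k-1)$, so that $X+Y=\Delta(D,2k)$.

*Step 1: two monotone functions.* The only possible witness for $X$ is level 1. Hence $t-s>t'-s'$ implies $X(c)\ge X(c')$. Define

$$\varphi(u)=\inf\{X(c): c\text{ admissible},\ t-s>u\}.$$

This function is nondecreasing and right-continuous, and $\varphi(u)\le X(c)\le\varphi(t-s)$ whenever $u<t-s$.

Fix $D$ and $y$. A witness for $Y$ is a level at most 0. So among types with this $y$, the inequality $s>s'$ implies $Y(c)\ge Y(c')$. Define

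$$\psi(u)=\inf\{Y(y,s,t):(y,s,t)\text{ admissible},\ s>u\}.$$

This function is also nondecreasing and right-continuous, and $\psi(u)\le Y(y,s,t)\le\psi(s)$ whenever $u<s$. By (6), $s/3\le\psi(s)\le3s$.

For real $s,t$ in the admissible ranges, put $\chi(s,t)=\varphi(t-s)+\psi(s)$. Say that rational types $(y,s_\nu,t_\nu)$ *approach* $(s,t)$ if $s_\nu\to s$ and $t_\nu-s_\nu\to t-s$, both strictly from above. Along any such sequence, $X+Y$ tends to $\chi(s,t)$.

*Step 2: $\chi$ does not depend on $s$.* Call $(s,t)$ *central* if $|s-\bar s|\le\bar s/2$ and $|t-\bar t|\le\bar s/2$. Approach a central pair $(s',t')$ along a sequence whose witness for $X+Y$ is constant.

Suppose that this witness is level 1. Passing to the limit in Lemma 2 gives $\chi(s,t)\ge\chi(s',t')$ whenever $t-s>t'-s'$. Take $s=s'/10$ and let $t-s$ decrease to $t'-s'$. We obtain $\psi(s'/10)\ge\psi(s')$, so $3s'/10\ge s'/3$, which is false.

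The witness is therefore at most 0, and Lemma 2 gives $\chi(s,t)\ge\chi(s',t')$ whenever $t>t'$. Letting $t$ decrease to $t'$ yields $\chi(s,t')\ge\chi(s',t')$. By symmetry, equality holds whenever both pairs are central.

*Step 3: linearity.* Let $g(u)=\varphi(\bar t-\bar s+u)-\varphi(\bar t-\bar s)$. For $|u|,|v|\le\bar s/2$, the identity $\chi(\bar s-v,\bar t+u)=\chi(\bar s,\bar t+u)$ reads

$$g(u+v)-g(u)=\psi(\bar s)-\psi(\bar s-v).$$

Setting $u=0$ shows that the right side equals $g(v)$. So $g$ is additive on this range and nondecreasing, and hence $g(v)=\lambda v$ for some $\lambda\ge0$. Since $\lambda$ is determined by $\varphi$, it depends on neither $y$ nor $D$.

It follows that $\psi$ is affine with slope $\lambda$ for $|s-\bar s|\le\bar s/2$. The bounds on $Y$ from Step 1 now give

$$Y(y,s,\bar t)=\lambda s-f_D(y)\qquad\text{for }|s-\bar s|<\bar s/2,$$

for some bounded function $f_D$.

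*Step 4: the form of $f_D$.* Consider a type $(y',\bar s,\bar t)$, and let $y'(j)$ be its cost at its witness for $Y$. For any $y$, let $s$ decrease to $\bar s+y(j)-y'(j)$, which is within $K^{3k-2}<\bar s/2$ of $\bar s$. Lemma 2 gives $\lambda s-f_D(y)\ge\lambda\bar s-f_D(y')$. In the limit,

$$f_D(y)-\lambda y(j)\le f_D(y')-\lambda y'(j).$$

For each index $i$, define $\eta_D(i)=\sup_y\big(f_D(y)-\lambda y(i)\big)$. Then $f_D(y')\le\lambda y'(i)+\eta_D(i)$ for every $i$, with equality at $i=j$. □

For demands $D<D'\le2k-2$, we now have $\Delta(D,D')=f_{D'}(y)-f_D(y)$. Next we show that one of these functions is simple whenever its demand forces every provider to level 0 or higher.

**Lemma 4.** *If $0\le D\le2k-2$ and $y$ is standard, then $f_D(y)=\lambda y(m)+\eta_D(m)$.*

*Proof.* Suppose that the minimum defining $f_D(y)$ is attained at some $j<m$. Raise $y(m)$ to $K^{3k-2}$. This leaves $f_D$ unchanged and does not decrease $f_{D_*}$. Hence it does not increase $\Delta(D_*,D)=f_D-f_{D_*}$.

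Before the change, (3) gives $\Delta(D_*,D)\le2(nK^{3k-3}+1)$. After the change, $G(D)\ge K^{3k-2}$ and $G(D_*)\le n$, so (3) gives $\Delta(D_*,D)\ge K^{3k-2}/2-n$. The second bound exceeds the first, a contradiction. □

Write $\lambda_k=\lambda_k(y_{-k})$ for the slope in Lemma 3. Lemmas 3 and 4 give two facts about standard profiles.

**(A)** If $0\le D<D'\le2k-2$, then $\Delta(D,D')$ does not depend on $y_k$.

**(B)** For $D\in\{D_*,T\}$ there are reals $b_j$, depending only on $k$, $D$ and $y_{-k}$, such that

$$\Delta(D,0)=\lambda_ky_k(m)-\min_j\big(\lambda_ky_k(j)+b_j\big).$$

### 4.2 The Weights Are Constant

So far, each weight may depend on the other providers' reports. Let $\theta=1/(20n)$, and call a standard type *small* if its entries are at most $\theta$.

**Lemma 5.** *Each $\lambda_k$ is constant on small profiles and lies in $[1/2,2]$. It equals $\Delta(D_*,0)$ at the profile described in Theorem 2.*

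*Proof.* Let $i<k$. We first show that $\lambda_i$ does not depend on $y_k$, over all standard profiles. By Lemma 3, $\lambda_i$ is the value of $\Delta(0,2i-1)$ at $y_i\equiv0$ minus its value at $y_i\equiv1$. By (A), neither value depends on $y_k$.

Next we show that $\lambda_k$ does not depend on $y_i$ when $y_{-k}$ is small. For $u\in[0,1]$, let $R_u$ be the value of $\Delta(D_*,0)$ when $y_k=(0,\dots,0,u)$. By (B),

$$R_u=\max\{A,\ \lambda_ku+A'\},$$

where $A$ and $A'$ do not depend on $u$. By (2) and (3), $R_0\le1/10$, while $R_u\ge1/5$ for $u\ge1/2$. So $R_u=\lambda_ku+A'$ for $u\in[1/2,1]$, and

$$\lambda_k=2(R_1-R_{1/2}),\qquad 2R_{3/4}=R_{1/2}+R_1. \tag{7}$$

Regard $R_{1/2}$, $R_{3/4}$ and $R_1$ as functions of the small type $y_i$. By (B) for provider $i$, each is a maximum of affine functions with gradients $\lambda_i(\mathbf e_m-\mathbf e_j)$, for $j=0,\dots,m$. Here $\mathbf e_j$ denotes a unit vector. By the first paragraph, $\lambda_i$ is the same for all three functions. These gradients are the vertices of a simplex, or are all zero.

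Extend the three functions by continuity to real vectors $y_i$. Wherever all three are differentiable, (7) expresses one vertex as the midpoint of two vertices, so those two coincide. Thus $R_1-R_{1/2}$ is a continuous piecewise affine function whose gradient vanishes almost everywhere on a full-dimensional convex set. It is therefore constant, and so is $\lambda_k$.

Together, the two arguments show that each weight is constant on small profiles.

Finally, take $y_{-k}=0$. By (3), $u/2\le R_u\le2u$ for all $u\in[0,1]$. Hence $A\le0$, and $R_u=\lambda_ku+A'$ for $u>0$. Letting $u\to0$ gives $A'=0$, so $\lambda_k=R_1\in[1/2,2]$. □

### 4.3 Every Feasible Assignment Counts

For $D\in\{D_*,T\}$ and a small profile $y$, define

$$F_D(y)=\sum_k\lambda_ky_k(m)-\Delta(D,0).$$

By (B) and Lemma 5, as a function of any single $y_k$, this has the form $f(y_k)=\min_j(\lambda_ky_k(j)+b_j)$ for some reals $b_j$.

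Let $e^j$ be the small type that equals 0 in positions up to $j$ and $\theta$ in later positions. We have $f(e^j)\le b_j$. Also $y_k\le y_k(j)\mathbf 1+e^j$ coordinatewise, so $f(y_k)\le\lambda_ky_k(j)+f(e^j)$. Together these give

$$f(y_k)=\min_j\big(\lambda_ky_k(j)+f(e^j)\big).$$

Apply this to each provider in turn, and write $e^x=(e^{x_1},\dots,e^{x_n})$. We obtain

$$F_D(y)=\min_{x\in\{0,\dots,m\}^n}\Big(\sum_k\lambda_ky_k(x_k)+F_D(e^x)\Big). \tag{8}$$

In particular, $F_D$ is nondecreasing in $y$. By (3), $F_D(0)=0$, so $F_D\ge0$.

Note also that $F_T-F_{D_*}=\Delta(D_*,T)$. If $y_k(0)=0$ for every $k$, then (2) and (3) give

$$\tfrac12G(T)\le F_T(y)-F_{D_*}(y)\le2G(T). \tag{9}$$

It remains to identify the additive terms in (8).

**Lemma 6.** *If $x$ is feasible, then $F_T(e^x)=0$. Otherwise $F_T(e^x)\ge\theta/2$.*

*Proof.* If $x$ is infeasible, then every feasible vector exceeds $x$ in some coordinate. So $G(T)\ge\theta$ at the profile $e^x$, and the claim follows from (9) and $F_{D_*}\ge0$.

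Now let $x$ be feasible, and suppose that $F_T(e^x)>0$. Let $y=\sigma e^x$, where $\sigma\in(0,1)$ is rational and $\sigma\theta\sum_k\lambda_k<F_T(e^x)$.

Using the vector $(m,\dots,m)$ in (8) shows that $F_T(y)<F_T(e^x)$. On the other hand, every $x'\le x$ has $F_T(e^{x'})\ge F_T(e^x)$, by monotonicity. Hence a minimizer $x'$ in (8) for $F_T(y)$ has $x'_k>x_k$ for some $k$.

Obtain $y'$ from $y$ by raising $y_k(1),\dots,y_k(x_k)$ to $\sigma\theta$. The term of $x'$ in (8) is unchanged, so $F_T(y')\le F_T(y)$. By monotonicity, $F_{D_*}(y')\ge F_{D_*}(y)$. Since $G(T)=0$ at $y$, (9) gives

$$F_T(y')-F_{D_*}(y')\le F_T(y)-F_{D_*}(y)=0.$$

But at $y'$, provider $k$ pays $\sigma\theta$ at each of the levels $q_1,\dots,q_m$. So $G(T)>0$ at $y'$, which contradicts (9). □

*Proof of Theorem 2.* If all entries of $y$ are at most $1/(80n^2)=\theta/(4n)$, then $\sum_k\lambda_ky_k(x_k)\le\theta/2$ for every $x$. By Lemma 6, the minimum in (8) for $D=T$ is attained at a feasible $x$, and every feasible $x$ has additive term zero. This is (4). Lemma 5 gives the claims about the weights. □

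### 4.4 Computational Hardness

*Proof of Theorem 3.* We first check Algorithm 1. The profile in its second step has entries at most $2\xi C=1/(80n^2)$, so (4) applies. After dividing (4) by $\xi$, replace each ratio $\lambda_k/\tilde\lambda_k$ by 1. This changes each of the two terms on the right by at most $1/10$. The bisection adds an error of at most $1/5$. The total error is below $1/2$, so the output is the optimum of the base instance. The algorithm makes $O(n\log(2nC))$ calls to the allocation rule, with costs of bit length polynomial in $n$ and $\log C$.

Now take a Subset Sum instance with $n\ge2$ positive integers $a_1,\dots,a_n\le B$ and target $B$. Before normalization, let the base instance have menu $\{0,a_1,\dots,a_n,B\}$ and target $B$. Provider $k$ pays 0 at level 0, pays $a_k$ at levels in $(0,a_k]$, and pays $B+1$ at higher levels. Every cost is at least the corresponding level, with equality only at 0 and $a_k$. So the optimum equals $B$ exactly when some subset sums to $B$.

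All padded levels are integers of absolute value at most $W=(n+1)L+2n=O(n^3B)$. Add $3W$ to each. The precisions then lie in $[2W,4W]$, so the variances differ by a factor of at most 2. The target becomes a positive integer $Q^+=O(n^4B)$. A polynomial-time allocation rule would therefore decide Subset Sum in polynomial time. This proves part 1.

For part 2, take $\varepsilon=1/Q^+$. The mechanism buys total precision at least $Q^+/(1+\varepsilon)>Q^+-1$. Precisions are integers, so the mechanism is exact on this instance. Algorithm 1 then decides Subset Sum in time $B^{1-\gamma}\,\mathrm{poly}(n,\log B)$. Abboud, Bringmann, Hermelin and Shabtay [1] prove that, under SETH, Subset Sum with $n$ numbers and target $B$ has no algorithm running in time $B^{1-\gamma'}2^{o(n)}$ for any $\gamma'>0$. Taking $\gamma'=\gamma/2$ completes the proof. □

**Remark 1.** The reduction never computes a payment, so it is enough that truthful payments exist. It does use menus whose size grows with $n$. It also uses the worst-case guarantee of a single deterministic rule, so it says nothing about randomized mechanisms that approximate the cost in expectation.

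## A Tightness of Our Bounds

In this appendix there are $n$ providers, the $m$ precisions are positive, and the target is $Q=1/\alpha$.

### A.1 A Mechanism with Small Overshoot

The following matches the exponent in part 2 of Theorem 3. It is the standard method of rounding the constraint and optimizing over a fixed range, as in [12, 3].

**Proposition 1.** *For every $\varepsilon\in(0,1]$ there is a deterministic, truthful, 1-approximate mechanism with overshoot $\varepsilon$ whose allocation takes $O(n^2m/\varepsilon)$ arithmetic operations.*

*Proof.* Let $u=\varepsilon Q/((1+\varepsilon)n)$ and $N=\lceil Q/u\rceil=O(n/\varepsilon)$. Let the range consist of all assignments $x$ with $\sum_k\lceil q_{x_k}/u\rceil\ge N$. It contains every feasible assignment, and each of its members has precision at least $Q-nu=Q/(1+\varepsilon)$.

Dynamic programming over partial sums, capped at $N$, finds the cheapest member in $O(nmN)$ operations. The range does not depend on the reports, so VCG payments make this rule truthful. □

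### A.2 Mechanisms with Ratio Above Two

Above ratio 2, overbuying does give exact mechanisms that are not weighted VCG. The construction is in the spirit of the threshold mechanisms of [14].

**Proposition 2.** *Partition the providers into $b$ blocks of size at most $h$, and let $\varepsilon\in(0,1]$. There is a deterministic, truthful, exact mechanism with ratio $(1+\varepsilon)b$, whose running time is polynomial in $m^h$, $1/\varepsilon$ and the input length.*

*Proof.* Consider a block $A$. Each assignment $x_A$ leaves a residual demand for the providers outside $A$. Let $d_1>\dots>d_N$ be the residual demands that they can meet, so $N\le m^h$. Let $G_r$ be their least cost for meeting $d_r$.

Put $\eta=\varepsilon/(2N)$. Using only the reports from outside $A$, compute $g_r$ with $G_r\le g_r\le(1+\eta)G_r$. The usual FPTAS does this: guess the largest cost $C$ in an optimal solution, discard larger costs, round the rest up to multiples of $\eta C/n$, and use dynamic programming.

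Define $\Pi_r=(1+\eta)^{N-r}g_r$. The block receives the assignment that minimizes $c_A(x_A)+\Pi_r$, where $c_A$ is the block's total cost and $d_r$ is the residual demand of $x_A$. Ties are broken toward higher precision. Since $\Pi$ does not depend on the block's reports, VCG payments for this objective make the rule truthful.

For $r<r'$ we have

$$\Pi_r-\Pi_{r'}\ge(1+\eta)^{N-r}(G_r-G_{r'})\ge G_r-G_{r'}.$$

Fix an optimal assignment $x^*$. Its restriction $x_A^*$ minimizes $c_A(x_A)+G_r$. By the displayed inequality, no assignment of lower precision beats $x_A^*$ under the block's objective. So every block supplies at least as much as it does in $x^*$, and the purchase is feasible. Comparing with $x_A^*$ also bounds each block's cost by $(1+\eta)^N\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

Singleton blocks with $\varepsilon=1/n^2$ give ratio $n+1/n$ in polynomial time.

Two blocks show that the constant 2 in Theorem 2 cannot be raised. Let the probe form one block, and let $g_r$ be $G_r$ rounded up to an integer power of $1+\eta$, with zero left as zero. The ratio is $2+2\varepsilon$. Take a base instance in which provider 1 alone can feasibly drop below the top level, and the standard profile whose only nonzero entry is $y_1(m)=u$. Then $G(T)=0$ and $G(0)=u$. So $\Delta(T,0)$ is an integer power of $1+\eta$ for every $u>0$, whereas (4) requires it to equal $\lambda_1u$ for all small $u$.

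Whether a deterministic, truthful, exact mechanism can achieve some constant ratio in polynomial time remains open.
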